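# Ergodicity and Fragmentation in Networks of Agents with Inverse-Square Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that are driven by bounded noise and coupled along a weighted graph $\mathcal G$ by a function $\phi(r)\sim\Gamma/r^2$, such as the Cucker–Smale coupling. Guarantees for learning $\phi$ from one trajectory are expressed through the stationary distribution $\rho$ of distances between neighbors. We ask how much noise the network can take before $\rho$ ceases to exist. For isotropic noise of sufficient amplitude in dimension at least two, the threshold is $h\operatorname{Tr}\Sigma=2\Gamma s(\mathcal G)$. Here $h$ is the sampling time, $\Sigma$ is the noise covariance, and $s(\mathcal G)$ is the strength, or fractional spanning tree packing number, of the graph. Below the threshold, $\rho$ has a power-law tail whose exponent we determine. Above it, the network breaks along a deterministic partition of the graph, and its rescaled squared disagreement has a chi-square limit. One optimization over partitions gives the threshold, the exponent, the fragments, and the degrees of freedom.

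## I. Introduction

Flocks, robot swarms, and vehicle formations hold together because attraction between neighbors offsets random disturbances. A stable linear consensus network does so at every noise level. When attraction fades with distance, noise can weaken the links that are supposed to resist it.

This matters for learning, because the accuracy of a learned coupling is measured against the distribution of the distances that the agents visit [1], [2]. Amini, Sun, and Motee [1] learn the coupling from one trajectory under a uniform contraction hypothesis, which gives a stationary distance distribution $\rho$. They illustrate $\rho$ with the Cucker–Smale coupling $\Gamma/(1+r^2)$ [3], and they suggest adjusting the noise amplitude to set the range of sampled distances. We ask how far the noise can be raised, how the answer depends on the graph, and what happens beyond that limit.

For two agents, this is a problem of Lamperti type, where recurrence criteria, power-law tails, and Bessel limits are classical [4]–[6]. With more agents the drift does not vanish at infinity, since some agents may stay close while others are far apart. On the complete graph, the Brownian analogue is the Keller–Segel particle system [7]–[10]. We borrow from that literature the idea of comparing the dispersion of a cluster with a squared Bessel process. The collision theory of [9], [10] treats equal weights up to the first inseparable collision and relies on reversibility.

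For general weights, the closest work is by Andreasson and Svensson [11]. They express the collapse temperature of a static log gas on the sphere through a densest-subgraph problem. For a reversible diffusion version of our model, power counting in the style of Weinberg [12], applied to the Gibbs density, predicts our threshold and tail exponent. The network of [1] has no such density to work with, and power counting does not say which fragments the dynamics selects. Decompositions into stable groups are also known for exclusion processes, where the groups are determined by their speeds [13].

This paper has three contributions, all for arbitrary connected weighted graphs. Theorem 1 shows that the threshold for ergodicity is set by the strength of the graph. Theorem 2 gives the tail exponent of $\rho$ below the threshold. Theorem 3 identifies the fragments above it, their rate of separation, and the limit of the empirical distance distribution. The main difficulty is that fragments can keep colliding and can be torn apart during a collision. We prove that they re-form before traveling a macroscopic distance.

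*Mathematical Notations:* Let $V=\{1,\dots,n\}$ with $n\ge2$. For $A\subset V$, let $\bar x^A$ be the mean of $(x^i)_{i\in A}$, and set
$$\Pi_Ax=(x^i-\bar x^A)_{i\in A},\qquad Y_A(x)=\|\Pi_Ax\|,\qquad Q_A=Y_A^2 .$$
A partition $P$ has $|P|$ blocks and is *nontrivial* if $|P|\ge2$. It induces the partition $P|_A$ on $A$.

## II. Problem Statement

Following [1], consider the network
$$x^i_{t+1}=x^i_t+h\sum_{j=1}^nk_{ij}\,\phi(r^{ij}_t)\,(x^j_t-x^i_t)+hw^i_t,\qquad r^{ij}_t=\|x^j_t-x^i_t\|,\tag{1}$$
where $x^i_t\in\mathbb R^d$ and the initial state is bounded. The symmetric weights $k_{ij}\ge0$ define a connected graph $\mathcal G$ with $N_e$ edges. The disagreement $\Pi_Vx_t$ is a Markov chain. The empirical distance distribution is
$$\rho_T(J)=\frac1{N_eT}\sum_{t<T}\ \sum_{\text{edges }\{i,j\}}\mathbf 1\{r^{ij}_t\in J\},\qquad J\subset[0,\infty).$$

The *problem* is to decide, from the graph and the noise, whether the disagreement has an invariant probability, and to describe $\rho_T$ for large $T$ in either case.

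## III. Properties of the Dynamical Network

The first two assumptions are in force throughout.

**Assumption 1.** The function $\phi$ is continuous on $[0,\infty)$, and $r^2\phi(r)\to\Gamma\in(0,\infty)$ as $r\to\infty$.

**Assumption 2.** The vectors $w^i_t$ are i.i.d., independent of $x_0$, bounded, and centered, with covariance $\Sigma$. They have a density that is bounded away from zero on a centered ball of radius larger than $\tilde K\sup_r r|\phi(r)|$, where $\tilde K=\max_i\sum_jk_{ij}$.

The last condition says that the noise can overcome the largest force. Without some condition of this kind, bounded noise may leave the agents confined forever, which is the situation studied in [1].

**Example 1.** Let $\phi(r)=\Gamma/(1+r^2)$, and let the noise be uniform on a ball of radius $\omega$. Both assumptions hold for every $h>0$ as soon as $\omega>\tilde K\Gamma/2$.

Some results also require the following.

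**Assumption 3.** The dimension is $d\ge2$, and $\Sigma$ is a multiple of the identity.

For a partition $P$ of $A\subset V$, let $k(P)$ be the total weight of the edges joining different blocks. The *strength* of $\mathcal G$ is
$$s(\mathcal G)=\min\Big\{\frac{k(P)}{|P|-1}:\ P\text{ a nontrivial partition of }V\Big\}.$$
It equals the largest total weight of a fractional packing of spanning trees, and it is computable in polynomial time [14]. Put $\sigma^2=\operatorname{Tr}\Sigma/d$ and $\beta=2\Gamma/(h\sigma^2)$, and define
$$\delta_A(P)=d(|P|-1)-\beta k(P),\qquad \delta_A^\circ=\max_{|P|\ge2}\delta_A(P),\qquad \delta^\circ=\delta_V^\circ.\tag{2}$$
Then $\delta^\circ$ has the sign of $h\operatorname{Tr}\Sigma-2\Gamma s(\mathcal G)$.

**Definition 1.** A nonempty set $A$ is *cohesive* if $\delta_A(P)\le0$ for every partition $P$ of $A$.

Singletons are cohesive. The next lemma belongs to the theory of principal partitions [14], [15], and a short proof is included in Appendix B.

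**Lemma 1.** Let $C\subset V$ be nonempty.

(a) The maximal cohesive subsets of $C$ form a partition $P_C^*$. It maximizes $\delta_C$, and every maximizer refines it.

(b) Let $|C|\ge2$, and let $P^\circ$ be a nontrivial partition attaining $\delta^\circ_C$ with the fewest blocks. Then $P_A^*=P^\circ|_A$ for every union $A\ne C$ of its blocks. If $C$ is not cohesive, then $P^\circ=P_C^*$.

## IV. Ergodicity of the Network

**Theorem 1.**

(i) If $h\operatorname{Tr}\Sigma<2\Gamma s(\mathcal G)$, the disagreement has a unique invariant probability $\pi$, and its law converges to $\pi$ in total variation from every initial state. Moreover, $\rho_T$ converges weakly, almost surely, to a deterministic probability $\rho$.

(ii) Let $h\operatorname{Tr}\Sigma>2\Gamma s(\mathcal G)$. If Assumption 3 holds, or if all cohesive sets are singletons, then there is no invariant probability.

The threshold does not depend on the short-range shape of $\phi$ or on the higher moments of the noise.

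**Remark 1.** Suppose that the partition into singletons attains $s(\mathcal G)$, as it does for trees, cycles, and complete graphs with equal weights. Comparing it with the partition that merges a set $A$ shows that the weight inside $A$ is at most $s(\mathcal G)(|A|-1)$. Above the threshold, all cohesive sets are therefore singletons. For these graphs, the threshold is sharp for every $d\ge1$ and every $\Sigma$.

**Theorem 2.** Suppose that Assumption 3 holds and $\delta^\circ<0$. Then
$$\lim_{R\to\infty}\frac{\log\rho([R,\infty))}{\log R}=\delta^\circ .$$

For large $\beta$, the maximum in (2) is attained at a minimum cut. Near the threshold, it is attained at a partition that realizes the strength, which may have many blocks.

## V. Fragmentation of the Network

**Theorem 3.** Suppose that Assumption 3 holds and $\delta^\circ>0$. Let $P^*=P_V^*$.

(a) If $i$ and $j$ lie in the same block of $P^*$, then $\max_{t\le T}r_t^{ij}/\sqrt T\to0$ in probability. If they lie in different blocks, then
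$$\lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb P\big(r^{ij}_t\le\varepsilon\sqrt T\big)=0 .$$

(b) The variable $Q_V(x_T)/(h^2\sigma^2T)$ converges in law to the chi-square distribution with $\delta^\circ$ degrees of freedom, and
$$\lim_{T\to\infty}\frac{\mathbb E\,Q_V(x_T)}{T}=\max_P\Big\{h^2\operatorname{Tr}\Sigma\,(|P|-1)-2h\Gamma k(P)\Big\}.$$

(c) Suppose that $P^*$ is the only maximizer of $\delta_V$. For each block $A$ with $|A|\ge2$, Theorem 1(i) applies to the network on $A$ alone. Let $\rho_A$ be its distance distribution and $N_A$ its number of edges. For every continuous $g$ with compact support,
$$\int g\,d\rho_T\ \longrightarrow\sum_{A\in P^*,\,|A|\ge2}\frac{N_A}{N_e}\int g\,d\rho_A\qquad\text{in probability.}$$

**Remark 2.** The hypothesis in (c) fails for at most $n-1$ values of $\theta=d/\beta=h\operatorname{Tr}\Sigma/(2\Gamma)$. Indeed, the convex function $\theta\mapsto\max_P\{\theta(|P|-1)-k(P)\}$ has slopes in $\{0,\dots,n-1\}$. Away from its corners, all maximizers have the same number of blocks, so they coincide by Lemma 1.

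**Remark 3.** The learning error in [1] is weighted by $\rho_T$. By (c), on any fixed range of distances this weight eventually comes only from edges inside fragments. It vanishes altogether when all cohesive sets are singletons.

## VI. Case Studies

In these examples all edges have weight one, Assumption 3 holds, and $\theta=h\operatorname{Tr}\Sigma/(2\Gamma)$.

### A. Trees and Complete Graphs

Every tree has strength one. A chain of any length is therefore ergodic for $\theta<1$, with tail exponent $d-\beta$, although its algebraic connectivity is of order $n^{-2}$. For $\theta>1$ it dissolves into single agents.

The complete graph has strength $n/2$. Among partitions with $m$ blocks, the largest value of $\delta_V$ is $(m-1)(d-\beta(n-m/2))$, which is convex in $m$. Hence
$$\delta^\circ=\max\big\{d-\beta(n-1),\ (n-1)(d-\beta n/2)\big\}.$$
The first term corresponds to one agent straying from the group, and the second to the whole group expanding.

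### B. Two Communities Joined by One Link

Join two complete graphs on $m\ge3$ vertices by one edge. The network is ergodic for $\theta<1$. For $1<\theta<m/2$, each community holds together, the two drift apart, and $\delta^\circ=d-\beta$. For $\theta>m/2$, all agents separate.

## VII. Conclusions

The noise that a network with inverse-square coupling can sustain is determined by how many spanning trees its graph can pack. The partition problem (2) also gives the tail of $\rho$ below the threshold and the fragments above it.

We have not treated the case $\delta^\circ=0$. For $d=1$ or anisotropic noise, we prove only Theorem 1(i) and the singleton case of Theorem 1(ii).

## Appendix A. Related Theorems

Besides Itô's formula and Girsanov's theorem, we use the following results.

**A1** [16, Chs. 10, 13, 17]. Consider a Lebesgue-irreducible aperiodic chain with a small set $D$ of positive measure, and let $\tau_D=\min\{t\ge1:x_t\in D\}$. Suppose that $\mathbb E_x\tau_D$ is finite everywhere and bounded on $D$. Then there is a unique invariant probability $\pi$, and it charges every nonempty open set. Convergence in total variation and the law of large numbers hold from every initial state. For $g\ge0$,
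$$\pi(g)=\int_D\pi(dx)\,\mathbb E_x\sum_{t=1}^{\tau_D}g(x_t).\tag{3}$$

**A2** [17]. Let the processes $X^m$ have tight initial values and uniformly vanishing jumps. Suppose that $X^m_{\tau_m+s_m}-X^m_{\tau_m}\to0$ in probability for all uniformly bounded stopping times $\tau_m$ and all $s_m\downarrow0$. Then $(X^m)$ is tight, and its limits are continuous.

**A3** [18]. Let adapted pairs $(H^m,W^m)$ converge in law to a continuous pair $(H,W)$. Suppose that the $W^m$ are martingales whose expected quadratic variations at each time are bounded in $m$. Then $\int H^m_-\,dW^m$ converges to $\int H\,dW$, jointly with the pair.

**A4** [19, Chs. VI, XI]. A continuous semimartingale $Q\ge0$ satisfies
$$\int_0^s\mathbf 1\{Q=0\}\,dQ=\lim_{\varepsilon\to0}\frac1{2\varepsilon}\int_0^s\mathbf 1\{Q<\varepsilon\}\,d\langle Q\rangle.\tag{4}$$
If $Q_0=0$ and $dQ=2\sqrt Q\,dZ+\delta\,ds$, with $Z$ a Brownian motion and $\delta>0$, then $Q_1$ is chi-square with $\delta$ degrees of freedom.

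## Appendix B. Proofs

*Proof of Lemma 1.* If $A$ is a union of blocks of $P$, replacing $P|_A$ by a partition $P'$ of $A$ changes $\delta_C$ by $\delta_A(P')-\delta_A(P|_A)$. In particular, the blocks of every maximizer are cohesive.

Take a maximizer $P$ with the fewest blocks. If a cohesive set $A$ met several blocks, merging them would change $\delta_C$ by at least $-\delta_A(P|_A)\ge0$, contradicting the choice of $P$. So every cohesive set lies in one block, which proves (a).

In (b), any replacement inside $A$ leaves the partition nontrivial. Thus $P^\circ|_A$ maximizes $\delta_A$ with the fewest blocks and equals $P_A^*$. If $C$ is not cohesive, the trivial partition is not a maximizer, so $P^\circ=P_C^*$. ∎

### 1. Scaling limits

Divide all positions by $h\sigma$. The noise becomes $\xi=w/\sigma$, with $\mathbb E\|\xi^i\|^2=d$. The internal force of a set $A$ becomes
$$f^i_A(x)=\sum_{j\in A}k_{ij}\psi(r^{ij})(x^j-x^i),\qquad\psi(r)=h\phi(h\sigma r),\qquad r^2\psi(r)\to\beta/2 .$$
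The letter $c$ denotes positive constants that may change. To argue by induction on the number of agents, we allow a small external force.

**Definition 2.** For $C\subset V$, a *$(C,\varepsilon)$-chain* is a process in $(\mathbb R^d)^C$, adapted to a filtration $(\mathcal F_t)$, with
$$x_{t+1}=x_t+f_C(x_t)+b_t+\xi_t .$$
Here $b_t$ is $\mathcal F_t$-measurable, $\|b_t\|\le\varepsilon$, and the noise $\xi_t$ is independent of $\mathcal F_t$. A *$(C,\Lambda)$-limit* is a limit in law of the linearly interpolated processes $X^m_s=x^m_{R_m^2s}/R_m$, where $R_m\to\infty$ and $x^m$ is a $(C,\Lambda/R_m)$-chain. Initial states may be random.

Assumption 2 provides $\gamma>0$ with the following property.

**(M)** The conditional density of each step of a $(C,\gamma)$-chain is uniformly bounded away from zero on the ball of radius $\gamma$.

For $A\subset C$, let $e_t$ be the restriction of $b_t$ to $A$ plus the force that $C\setminus A$ exerts on $A$. Expanding the square gives
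$$Q_A(x_{t+1})-Q_A(x_t)=2\langle\Pi_Ax_t,\xi_t+e_t\rangle+q_A(x_t)+O(\|e_t\|)+\zeta_t,\tag{5}$$
where the $\zeta_t$ are bounded martingale differences and
$$q_A(x)=d(|A|-1)-2\sum_{\{i,j\}\subset A}k_{ij}(r^{ij})^2\psi(r^{ij})+\|f_A(x)\|^2 .$$
The function $q_A$ is bounded. If $P$ is a partition of $A$ and all distances between different blocks tend to infinity, then, uniformly,
$$q_A-\sum_{A'\in P}q_{A'}\longrightarrow\delta_A(P).\tag{6}$$

For a $(V,0)$-chain and an integer $k\ge1$, (5) gives $\mathbb E[Q_V^k(x_{t+1})-Q_V^k(x_t)]\le c_k\mathbb E(1+Q_V(x_t))^{k-1}$. Induction on $k$ shows that, for every $p\ge0$,
$$\mathbb E\,Y_V^p(x_t)\le c_pR^p\qquad\text{if }R\ge1,\ Y_V(x_0)\le R,\ t\le R^2.\tag{7}$$

**Lemma 2.**

(a) Given $\Lambda$ and $\eta>0$, there is $c$ such that every $(C,\Lambda/R)$-chain with $R\ge1$ satisfies
$$\mathbb P\Big(\max_{t\le sR^2}\max_i\|x^i_t-x^i_0\|>\eta R\Big)\le cs,\qquad0<s\le1.$$
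Consequently, rescaled chains with tight initial values are tight, and the laws of the $(C,\Lambda)$-limits started in a given compact set form a compact set.

Now let $X$ be a $(C,\Lambda)$-limit.

(b) *Scaling.* The process $r^{-1}X_{r^2s}$ is a $(C,r\Lambda)$-limit.

(c) *Restarting.* Let $\tau$ be a stopping time of the right-continuous filtration of $X$. Conditionally on any event of $\mathcal F_\tau$ that has positive probability and on which $\tau<\infty$, the process $X_{\tau+\cdot}$ is a $(C,\Lambda)$-limit.

(d) *Localization.* Let $A\subset C$ and $\ell>0$. Until some distance between $A$ and $C\setminus A$ is at most $\ell$, the process $(X^i)_{i\in A}$ agrees with an $(A,\Lambda')$-limit, for some $\Lambda'$, on an extension of the probability space.

*Proof.* (a) Condition on $x_0$. For one of the values $\ell=\eta(16n)^{-k}$, $0\le k\le n^2$, no initial distance lies in $(\ell R/(16n),\ell R]$. Being within distance $\ell R/(16n)$ is then an equivalence relation. Its classes $A$ are more than $\ell R$ apart and have $Y_A\le\ell R/16$.

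Stop when some $\bar x^A$ has moved by $\ell R/8$ or some $Y_A$ has reached $\ell R/8$. Before that time, each agent has moved by at most $5\ell R/16$, so forces between classes are $O(1/R)$. The steps of $\bar x^A$ therefore have conditional mean $O(1/R)$ and variance $O(1)$. By (5), the steps of $Q_A$ have conditional mean $O(1)$ and variance $O(R^2)$. Doob's inequality bounds the probability of stopping by time $sR^2$ by $cs$.

A chain restarted at a stopping time is again a chain, so A2 gives tightness. A diagonal argument shows that the set of limit laws is closed.

(b) Replace $R_m$ by $rR_m$.

(c) The limit laws obtainable along the given sequence $(R_m)$ form a closed convex set. Reweight $x^m$ by a bounded continuous nonnegative functional of $X^m|_{[0,s]}$, and restart it at time $\lceil R_m^2s\rceil$. The result is a chain. Approximating indicators in $L^1$ by such functionals proves (c) for deterministic $\tau$. Convexity extends it to discrete $\tau$, and approximation from the right gives the general case.

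(d) Switch off the forces exerted on $A$ by $C\setminus A$ once a distance between these sets is at most $\ell R_m/2$. This produces $(A,\Lambda'/R_m)$-chains. Take a joint subsequential limit with the original chains. ∎

By (c), a bound that holds for all limits started in a set also holds conditionally at stopping times when $X$ is in that set. We use this, and translation invariance, without further comment.

Let $M(x)$ be the partition of $C$ into groups of agents with equal positions, and write $M_s=M(X_s)$. A set is *isolated* at time $s$ if it is a union of blocks of $M_s$.

**Lemma 3.** Let $X$ be a $(C,\Lambda)$-limit. On an extension of the probability space there are a Brownian motion $W$ with covariance $I\otimes\Sigma/\sigma^2$ and an adapted process $b$ with $\|b\|\le\Lambda$ such that, while $A$ is isolated,
$$d\bar X^A=\frac1{|A|}\sum_{i\in A}(dW^i+g^i\,ds),\qquad dQ_A=2\langle\Pi_AX,dW+g\,ds\rangle+\delta_A(M_s|_A)\,ds,\tag{8}$$
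where
$$g^i=b^i+\frac\beta2\sum_{j\in C\setminus A}k_{ij}\frac{X^j-X^i}{\|X^j-X^i\|^2}.$$
Moreover, along a subsequence, $R_m^{-2}\sum_{t<R_m^2}q_C(x^m_t)$ converges in law to $\int_0^1\delta_C(M_s)\,ds$.

*Proof.* The partial sums $R_m^{-1}\sum b_t$ and $R_m^{-2}\sum q_A(x_t)$, interpolated in rescaled time, are uniformly Lipschitz. Pass to a subsequence along which they converge jointly with $X^m$ and $R_m^{-1}\sum\xi_t$. Write the limits as $\int b\,ds$, $\int\iota_A\,ds$, $X$, and $W$. Since future noise is independent of the past, $W$ is a Brownian motion in the joint filtration.

By A3, the sums $R_m^{-2}\sum\langle\Pi_Ax_t,\xi_t\rangle$ converge to $\int\langle\Pi_AX,dW\rangle$. The sums $R_m^{-2}\sum\zeta_t$ tend to zero. By Skorokhod representation, we may assume that all of this convergence is almost sure. On a compact interval where $A$ is isolated, $R_m$ times the force from $C\setminus A$ converges uniformly to $g-b$. Hence (5) gives (8), with $\iota_A$ in place of $\delta_A(M_s|_A)$.

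It remains to identify $\iota_A$. While a set $A'$ is isolated, $d\langle Q_{A'}\rangle\le cQ_{A'}\,ds$. The right side of (4) is then at most $c\lim_{\varepsilon\to0}\int\mathbf 1\{0<Q_{A'}<\varepsilon\}\,ds=0$. Thus $\iota_{A'}=0$ for almost every $s$ at which $A'$ is a block of $M_s$. By (6), $\iota_A=\delta_A(P)+\sum_{A'\in P}\iota_{A'}$ almost everywhere on the open set of times at which different blocks of $P$ share no position. Taking $P=M_s|_A$ finishes the proof. ∎

Itô's formula now shows that, while $A$ is isolated and $Y_A>0$, the drift of $Y_A^p$ is
$$\frac p2\,Y_A^{p-2}\Big[\delta_A(M_s|_A)+(p-2)a_s+2\langle\Pi_AX,g\rangle\Big],\tag{9}$$
where $a_s=d\langle Y_A\rangle/ds\in(0,d]$. Under Assumption 3, $a_s=1$. The set $C$ itself is always isolated, with $g=b$. We write $Y$ for $Y_C$.

### 2. Persistence and separation of fragments

Let $B(P)$ be the subspace of configurations that are constant on each block of $P$.

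**Proposition 1.** Suppose that Assumption 3 holds, or that all cohesive sets are singletons. For every $C$ and $\Lambda$, every $(C,\Lambda)$-limit has the following properties almost surely.

**(H)** Once $X$ is in $B(P_C^*)$, it stays there.

**(N)** If $C$ is not cohesive, the set $\{s:Y_s=0\}$ has Lebesgue measure zero.

The proof is by induction on $|C|$. The next lemma collects what the induction hypothesis gives away from $\{Y=0\}$.

**Lemma 4.** Let $|C|\ge2$, and suppose that (H) and (N) hold for all proper subsets of $C$. Take $P^\circ$ as in Lemma 1(b), and let $B=B(P^\circ)$. Every $(C,\Lambda)$-limit satisfies (a) and (b) almost surely.

(a) For almost every $s$ with $Y_s>0$, the blocks of $M_s$ are cohesive.

(b) Whenever $X$ is in $B$, it stays there until $Y$ vanishes. For almost every $s$ with $X_s\in B$ and $Y_s>0$, we have $M_s=P^\circ$.

(c) Under Assumption 3, there are a translation-invariant open set $N$, with $\overline N\subset\{1/2<Y<2\}$, and $c_0>0$ such that the following hold for all $\Lambda\le1$.

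- If $X_0\in\overline N$, then $X$ enters $B$ before $Y$ leaves $(1/2,2)$ with probability at least $1/2$.
- If $Y_0=1$, and either $C$ is not cohesive or $X_0\in B$, then $X$ enters $N$ before $Y$ leaves $(1/2,2)$ with probability at least $c_0$.

*Proof.* (a) If $Y_s>0$, each block $A$ of $M_s$ is a proper subset that is isolated near time $s$ and has $Y_A(X_s)=0$. Restart at rational times, localize with rational $\ell$, and apply (N) to each noncohesive $A$.

(b) By restarting at the first visit to $B$ after each rational time, we may assume $X_0\in B$. Suppose that $\tau=\inf\{s:X_s\notin B\}$ precedes the first zero of $Y$. Then $X_\tau\in B$, and each block $A$ of $M_\tau$ is a proper union of blocks of $P^\circ$. By Lemma 1(b), $P_A^*=P^\circ|_A$. Restarting at $\tau$, localizing, and applying (H) to each $A$ shows that $X$ stays in $B$ for a positive time after $\tau$. This is a contradiction.

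For the second claim, (a) shows that each block $A$ of $M_s$ is a cohesive proper union of blocks of $P^\circ$. Hence $P^\circ|_A=P_A^*=\{A\}$.

(c) Choose $y$ with $M(y)=P^\circ$ and $Y(y)=1$, and put $N_\eta=\{x:\|\Pi_C(x-y)\|<\eta\}$. For small $\eta$, each block $A$ of $P^\circ$ is isolated in $N_\eta$, has $Y_A<\eta$, and has $g$ bounded independently of $\eta$. These blocks are cohesive. By (9) with $p=1$, we can fix $\eta<1/2$ so that in $N_\eta$ the drift of each $Y_A$ is at most $-1$ while $Y_A>0$.

Let $\tau$ be the exit time from $N_\eta$, and let $\tau_A$ be the first zero of $Y_A$. Start in $\overline{N_{\eta'}}$, where $\eta'\le\eta/2$. By Lemma 2(a), there is $s_0>0$, independent of $\eta'$, with $\mathbb P(\tau>s_0)\ge3/4$. The drift bound gives $\mathbb E(\tau_A\wedge\tau)\le\eta'$. By (H), $Y_A$ stays zero from $\tau_A$ until $\tau$. Therefore
$$\mathbb P(\tau>s_0,\ X_{s_0}\in B)\ge3/4-n\eta'/s_0 .$$
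Taking $N=N_{\eta'}$ with $\eta'\le s_0/(4n)$ proves the first assertion.

For the second, (a), (b), and Fubini's theorem give a time $s$ and a partition $M$ into cohesive sets such that, with positive probability, $M_s=M$ and $Y\in(1/2,2)$ on $[0,s]$. The partition $M$ refines $P^\circ$, by Lemma 1 if $C$ is not cohesive and by (b) if $X_0\in B$. Consider
$$O=\{x:M(x)=M,\ 1/2<Y(x)<2\}.$$
Modulo translations, this is an annulus of dimension at least two with finitely many subspaces of codimension $d\ge2$ removed. Hence it is connected. It meets $N$, because $y$ lies in its closure.

After time $s$, the blocks of $M$ stay collapsed until two of them meet, by (H). By (8), their centers have nondegenerate Brownian noise and a drift that is locally bounded on $O$. By Girsanov's theorem, they follow a tube in $O$ leading into $N$ with positive probability.

Thus the event in the second assertion has positive probability for every admissible limit. The event is open in path space, so its probability is lower semicontinuous in the law. Compactness in Lemma 2(a) gives a uniform bound $c_0$. ∎

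*Proof of Proposition 1.* Suppose first that $C$ is cohesive. On any finite horizon, Girsanov's theorem removes $b$ from (8). Under the new measure, $Q_C$ is a nonnegative local supermartingale, so it is absorbed at zero. This proves (H) and includes the case $|C|=1$.

Now let $C$ be noncohesive, and assume the proposition for its proper subsets. Then $B=B(P_C^*)$, and $\delta_C^\circ>0$ is the maximum of $\delta_C$ over all partitions. We first work under Assumption 3.

*Step 1: doubling the radius.* Let $p_0=\max(2-\delta_C^\circ,0)<2$. Start a limit at radius $Y_0=r$, where $r\Lambda\le\lambda$ and $\lambda\le1$ will be chosen small. Let $S$ be the event that $Y$ reaches $2r$ before $0$. Until $Y$ leaves $(0,2r)$, the last term in the bracket in (9) is at most $4\lambda$ in absolute value.

For $0<p<p_0$ and small $\lambda$, the stopped process $Y^p$ is a supermartingale, so $\mathbb P(S)\le2^{-p}$. If $X_0\in B$, then $\delta_C(M_s)=\delta^\circ_C$ almost everywhere by Lemma 4(b). In that case, for $p_0<p<2$ and small $\lambda$, the stopped process $Y^p$ is a submartingale. The exit time is finite because $Y^2$ has drift at least $\delta_C^\circ-4\lambda>0$. Hence $\mathbb P(S)\ge2^{-p}$.

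So, for any $\varepsilon>0$, a small enough $\lambda$ gives
$$\mathbb P(S)\le2^{-p_0}+\varepsilon\ \text{ always},\qquad\mathbb P(S)\ge2^{-p_0}-\varepsilon\ \text{ if }X_0\in B.$$
The first bound is trivial when $p_0=0$.

The same submartingale shows that, from a point of $B$ with radius in $(r/2,2r)$, the process reaches $2r$ before $0$ with probability at least $1/16$. Combine this with Lemma 4(b) and the rescaled Lemma 4(c). From any point of radius $r$, with probability at least $c_1=c_0/32$, the event $S$ occurs and ends in $B$. The probability that $S$ occurs and ends outside $B$ is therefore at most $2^{-p_0}+\varepsilon-c_1$.

The constant $c_1$ does not depend on $\varepsilon$. Fix $\varepsilon$, and then $\lambda$, so that
$$u:=2^{-p_0}+\varepsilon-c_1\ <\ v:=2^{-p_0}-\varepsilon,\qquad v>1/4 .$$
Since $B$ cannot be left before $Y$ vanishes, iteration from radius $2^{-j}r$ gives
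$$\mathbb P(\text{reach }r\text{ before }0)\ge c_1v^j,\qquad\mathbb P(\text{reach }r\text{ before }0,\text{ at a point outside }B)\le u^j.\tag{10}$$

*Step 2: exit times.* This step returns to the chains, because (8) alone would allow a limit to remain at $Y=0$. Let $m(R)$ be the supremum, over $(C,\lambda/R)$-chains, of the expected time to reach $\{Y\ge R\}$. By (M), $m$ is locally bounded on $[\lambda/\gamma,\infty)$.

Since $v>1/4$, we can fix $j$ with $2/(c_1v^j)\le4^j/2$. A $(C,\lambda)$-limit started at a radius in $[2^{-j},1]$ exceeds radius $1$ with probability at least $c_1v^j$, because $j+1$ doublings suffice.

It follows that there is $L$ such that, for all large $R$, every $(C,\lambda/R)$-chain started at a radius in $[2^{-j}R,R]$ reaches radius $R$ within $LR^2$ steps with probability at least $c_1v^j/2$. Otherwise, a subsequential limit of counterexamples with $L,R\to\infty$ would violate the preceding bound.

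Alternately wait until $Y\ge2^{-j}R$ and run for $LR^2$ steps. The expected number of rounds before radius $R$ is reached is at most $4^j/2$. Thus, for large $R$,
$$\frac{m(R)}{R^2}\le\frac12\,\frac{m(2^{-j}R)}{(2^{-j}R)^2}+\frac{4^jL}2 .$$
Hence $m(R)\le cR^2$ for large $R$. The hitting time $\tau_r=\inf\{s:Y_s\ge r\}$ is lower semicontinuous on path space, so every $(C,\Lambda)$-limit satisfies
$$\mathbb E\,\tau_r\le cr^2\qquad\text{if }r\Lambda\le\lambda.\tag{11}$$

*Step 3: leaving a total collision.* Let $Y_0=0$ and $r\Lambda\le\lambda$, and let $j\ge1$ be arbitrary. A round consists of waiting until $Y=2^{-j}r$ and then running until $Y\in\{0,r\}$. By (10), the expected number of rounds begun before $\tau_r$ is at most $1/(c_1v^j)$. Time at zero accumulates only during the waiting periods. By (10) and (11),
$$\mathbb E\int_0^{\tau_r}\mathbf 1\{Y_s=0\}\,ds\le\frac{cr^2}{c_1(4v)^j},\qquad\mathbb P(X_{\tau_r}\notin B)\le\frac1{c_1}\Big(\frac uv\Big)^j.$$
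Letting $j\to\infty$ shows that both left sides are zero.

For a general limit, apply this at the first zero of $Y$ and at each return to zero after a visit to $r$, for all small rational $r$. By continuity, for each $r$ these times do not accumulate. The first identity gives (N). The second shows that every excursion of $Y$ from zero meets $B$ arbitrarily soon after it begins. Together with Lemma 4(b), this gives (H).

Finally, drop Assumption 3 and suppose that all cohesive sets are singletons. Then $B$ is the whole space, and (H) is vacuous. By Lemma 4(b), the bracket in (9) is at least $\delta^\circ_C-(2-p)d-4\lambda$. This is positive for some $p<2$ and small $\lambda$. So each doubling has probability at least $v=2^{-p}>1/4$. Step 2 and the first estimate of Step 3 apply with $c_1=v$ and give (N). ∎

### 3. Proofs of the theorems

From now on $C=V$ and $\Lambda=0$.

*Proof of Theorem 1.* (i) We pass from scaling limits to a drift condition, as in the fluid limit method [20]. Let $p=2$. Under Assumption 3, also allow any $2<p<2-\delta^\circ$.

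The set $V$ is cohesive, so limits are absorbed at $Y=0$. That part of the proof of Proposition 1 used no additional assumption. Before absorption, the drift (9) is strictly negative. Hence every limit with $Y_0=1$ has $\mathbb EY_1^p<1$. By tightness and (7), there are $R_0\ge1$ and $\kappa>0$ such that
$$\mathbb E_xY^p(x_{t(x)})\le(1-\kappa)Y^p(x)\quad\text{if }Y(x)>R_0,\qquad t(x)=\lfloor Y^2(x)\rfloor .$$
Also by (7), $\mathbb E_x\sum_{t<t(x)}Y^{p-2}(x_t)\le cY^p(x)$.

Run the chain in successive stretches of length $t(\cdot)$ until a stretch ends in $D=\{Y\le R_0\}$. Summing the resulting geometric series gives
$$\mathbb E_x\sum_{t<\tau_D}Y^{p-2}(x_t)\le cY^p(x),\qquad x\notin D.\tag{12}$$
Take $p=2$. Since the steps are bounded, $\mathbb E_x\tau_D$ is finite everywhere and bounded on $D$. By (M), the disagreement is Lebesgue-irreducible and aperiodic, and $D$ is small. Now A1 gives (i).

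(ii) Suppose that an invariant probability exists, and start the disagreement from it. Every resulting scaling limit has $Y\equiv0$. Since $V$ is not cohesive, this contradicts (N). ∎

*Proof of Theorem 2.* Since $\mathcal G$ is connected,
$$N_e^{-1}\pi(Y\ge n^2R)\le\rho([R,\infty))\le\pi(Y\ge R/2).$$
It therefore suffices to find the tail exponent of $Y$ under $\pi$. By (3) and (12), $\pi(Y^a)<\infty$ for every $0<a<-\delta^\circ$. Markov's inequality gives the upper bound.

For the lower bound, let $p=2-\delta^\circ$, take $B$ and $N$ from Lemma 4, and fix $K\ge4$. A limit started in $\overline N$ does the following in succession, with the stated conditional probabilities.

1. It enters $B$ before $Y$ leaves $(1/2,2)$, with probability at least $1/2$.
2. It reaches radius $K$ before radius $1/4$, with probability at least $(2^{-p}-4^{-p})K^{-p}$. Here the stopped process $Y^p$ is a martingale, by (9) and Lemma 4(b).
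3. It enters $KN$ before $Y$ leaves $(K/2,2K)$, with probability at least $c_0$.

So it enters $KN$ before $Y$ falls to $1/4$ with probability at least $2c_2K^{-p}$, where $c_2>0$ does not depend on $K$. This event is open. By tightness, there is $R_K>4R_0$ with the following property. For $R\ge R_K$, the chain started anywhere in $RN$ enters $KRN$ before $Y\le R/4$ with probability at least $c_2K^{-p}$.

Since $\pi(R_KN)>0$, formula (3) shows that an excursion from $D$, started from $\pi$ restricted to $D$, visits $R_KN$ with positive probability. It then reaches $RN$, where $R=K^jR_K$, before returning to $D$ with conditional probability at least $(c_2K^{-p})^j$. By Lemma 2(a), it next stays above radius $R/4$ for $cR^2$ steps with probability at least $1/2$. A second use of (3) gives
$$\pi(Y\ge K^jR_K/4)\ge c(K)\,(c_2K^{2-p})^j .$$
By monotonicity of the tail,
$$\liminf_{R\to\infty}\frac{\log\pi(Y\ge R)}{\log R}\ge\delta^\circ+\frac{\log c_2}{\log K}.$$
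Letting $K\to\infty$ completes the proof. ∎

*Proof of Theorem 3.* Rescale with $R=\sqrt T$. Every subsequential limit starts at $0\in B(P^*)$. By Proposition 1 and Lemma 4(b), it stays in $B(P^*)$ and has $M_s=P^*$ for almost every $s$.

(a) The first claim follows because every limit stays in $B(P^*)$. For the second, the upper limit in $T$ is at most the supremum, over limits started at zero, of
$$\mathbb E\int_0^1\mathbf 1\{\|X^i_s-X^j_s\|\le2\varepsilon\}\,ds .$$
This is an upper semicontinuous function on a compact set of laws, and it decreases pointwise to zero as $\varepsilon\downarrow0$. By Dini's theorem, the convergence is uniform.

(b) Equation (8) becomes $dQ_V=2\sqrt{Q_V}\,dZ+\delta^\circ ds$, with $Z$ a Brownian motion. Now A4 identifies the limit law, and (7) gives convergence of the means. The maximum in the statement equals $h^2\sigma^2\delta^\circ$.

(c) Since the maximizer is unique, each block $A$ with $|A|\ge2$ has $\delta_A^\circ<0$. Its induced graph is therefore connected, and Theorem 1(i) gives it a unique invariant probability $\pi_A$.

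The last assertion of Lemma 3 has two consequences. First,
$$\frac1T\sum_{t<T}q_V(x_t)\to\delta^\circ\quad\text{in probability.}\tag{13}$$
Second, suppose that the disagreement of the network on any set $A$ alone has an invariant probability $\nu$. The stationary chain has scaling limits with $Y_A\equiv0$, and $\delta_A$ vanishes on the trivial partition. Hence
$$\nu(q_A)=0.\tag{14}$$

Let $\mathcal X$ be the closure of the set of arrays $(x^j-x^i)_{i,j}$ in the compact space $(\mathbb R^d\cup\{\infty\})^{V\times V}$. A point of $\mathcal X$ consists of a partition $P$ into groups at finite mutual distance, together with a configuration modulo translation for each group. The forces vanish at infinity, so the dynamics extends to a Feller chain on $\mathcal X$. This chain preserves $P$ and moves each block as a network on its own. By (6), $q_V$ extends continuously to $\mathcal X$, with value $\delta_V(P)+\sum_{A\in P}q_A$. By (14), every invariant probability $\mu$ on $\mathcal X$ satisfies
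$$\mu(q_V)=\sum_P\mu(\text{the partition is }P)\,\delta_V(P).\tag{15}$$

Almost surely, every limit point of the empirical measures of the trajectory on $\mathcal X$ is invariant. This follows from the martingale law of large numbers, applied to a countable dense set of continuous functions.

Any sequence of times has a subsequence along which (13) holds almost surely. By (15) and uniqueness of the maximizer, every limit point along that subsequence is carried by the partition $P^*$. Its marginal on each block $A$ is invariant and so equals $\pi_A$. Finally, $g(r^{ij})$ is continuous on $\mathcal X$ and vanishes when $i$ and $j$ lie in different groups. Summing over the edges proves (c). ∎
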